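\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\Lie}{\mathbb{L}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ep}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\eproof}{\hfill$\blacksquare$\medskip}

\title{\sc A short solution of the mapping problem for linearly structured matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\bf Abstract.}
Let $\St$ be the Jordan or Lie algebra of a scalar product on $\R^n$ or $\C^n$
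whose matrix is unitary and (skew-)symmetric or (skew-)Hermitian. Adhikari and
Alam described the solutions $A\in\St$ of $AX=B$, and those of least Frobenius
or spectral norm. For the spectral norm they rely on the Davis--Kahan--Weinberger
dilation theorem. We give a short, self-contained proof of their theorem, with one
misprinted sign corrected, that treats all the structures at once. After a
normalization, the solutions of least spectral norm are shown to be exactly the
matrices $G^*\Omega G+R^*ZR$. Here $\Omega$ is a constant signed swap, $Z$ is a free
structured contraction, and $G$ and $R$ are read off from $X$ and $B$ and satisfy
$G^HG+R^2=I$. The structure and the norm bound are visible from this formula.}

\medskip\noindent{\bf Keywords.} Structured matrices, Jordan and Lie algebras,
minimal norm solutions, norm preserving dilations, structured backward errors.

\medskip\noindent{\bf AMS subject classification:} 15A24, 15A60, 47A20, 65F15.

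\section{Introduction}

To make a linear time-invariant control system passive, one moves the eigenvalues
of an associated Hamiltonian matrix $\mathcal H$ off the imaginary axis by a small
Hamiltonian perturbation $\mathcal E$, see~\cite{ABKMM}. Prescribing part of the
new spectrum by $(\mathcal H+\mathcal E)X=X\Lambda$ amounts to prescribing the
product $\mathcal EX$. This is an instance of the following problem, in which
$\K=\R$ or $\C$.

\medskip\noindent{\sc Problem 1.} {\bf (Structured mapping problem)}
For $\St\subset\K^{n\times n}$ and $X,B\in\K^{n\times p}$, put
\[
\St(X,B):=\{A\in\St: AX=B\},\qquad
\sigma^\St(X,B):=\inf\{\|A\|:A\in\St(X,B)\}.
\]
\begin{itemize}
\item {\bf Existence:} Decide whether $\St(X,B)$ is nonempty.
\item {\bf Characterization:} Describe $\St(X,B)$ and its \emph{optimal} elements,
those of norm $\sigma^\St(X,B)$.
\end{itemize}

Hermitian, skew-Hermitian and symmetric solutions were studied in
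\cite{KM,Sun,Tis}. For the Jordan and Lie algebras of Section~2, the problem was
solved for $p=1$ by Mackey, Mackey and Tisseur~\cite{MMT}, and for all $p$ by
Adhikari and Alam \cite[Theorems 3.1 and 3.3]{AA}.

The difficulty lies in the spectral norm. In~\cite{AA} the matrix $A$ is put in
$2\times2$ block form, separately for three structures. The free block is then
supplied by the theorem of Davis, Kahan and Weinberger~\cite{DKW} and a structured
refinement of it, both quoted without proof. That theorem is also due to Arsene
and Gheondea~\cite{AG}, and its existence part is known as Parrott's
theorem~\cite{Par}; see \cite[Remark 2.5]{Mal} for its history and its various
proofs. The usual proof factors the two off-diagonal blocks through the defect
matrices of the known corner, and then the free block through the defect matrices
of these factors; see \cite{FF} and the recent account in \cite[Appendix]{BR}.
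The Hermitian case goes back to Kre\u{\i}n~\cite{Kre} and has a short proof by two
minimal positive extensions~\cite{ST}. Tarcsay and Titkos~\cite{TT} deduce the
existence part of the general theorem from the Hermitian case by doubling the
space. Complex symmetric extensions are treated in~\cite{AS}.

Our contribution is a simpler proof of the theorem of~\cite{AA}, including the
fact that its formula yields \emph{all} optimal solutions. The idea, for real
symmetric $A$ of norm at most one, is to take the Gram matrix of $[X\;\,B]$ and
enlarge its corner $B^TB$ to $X^TX$. The resulting matrix $\Gamma$ dominates the
Gram matrix and commutes with the swap of the two blocks. These two facts show at
once that $[B\;\,X]\,\Gamma^\dagger\,[X\;\,B]^T$ is a symmetric contraction mapping
$X$ to $B$. One orthogonal projection then accounts for all the other solutions.
The argument (Theorem~\ref{special}(a)) needs no dilation or extension theorem,
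no basis adapted to $X$ and no distinction of cases, and singular data need no
extra care. Blocks of $A$ appear only afterwards, to rewrite the answer in the
notation of~\cite{AA}.

Several ingredients are classical. That the solutions form a matrix ball is due
to \cite{Kre,DKW,AG}. Writing a completion as a compression of a unitary matrix
plus a free contraction is familiar from~\cite{FF}, where the unitary matrix
depends on the data. Our projection is a geometric form of the generalized Schur
complement~\cite{Alb}, applied to the doubled matrix
$\left[\begin{smallmatrix}I&A^H\\A&I\end{smallmatrix}\right]$, and in this respect
the closest earlier arguments are those of \cite{Kre,TT}. Averaging a matrix with
its transpose is a standard device. What we have not found in the literature is
the factorization (\ref{ball}), with a constant unitary matrix and an isometry
built directly from $X$ and $B$.

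\medskip\noindent{\bf Notation.} We write $X^T$, $X^H$, $\overline X$, $X^\dagger$
and $\spn(X)$ for the transpose, conjugate transpose, conjugate, Moore--Penrose
inverse and column space of $X$. A \emph{contraction} is a matrix of spectral norm
at most $1$, and an \emph{isometry} is a matrix with orthonormal columns.
Inequalities between Hermitian matrices refer to the semidefinite order. For
$\Gamma\ge0$ we put $\Gamma^{\dagger/2}:=(\Gamma^\dagger)^{1/2}$.

\section{Structured matrices and two elementary facts}

Fix $*\in\{T,H\}$, with $*=T$ if $\K=\R$, and a unitary $M\in\K^{n\times n}$ such
that $M^*=\delta M$, $\delta=\pm1$. The Jordan and Lie algebras of the scalar
product $y^*Mx$ are
\[
\J:=\{A: M^{-1}A^*M=A\},\qquad \Lie:=\{A: M^{-1}A^*M=-A\}.
\]
Throughout, $\St\in\{\J,\Lie\}$. Put $\ep:=\delta$ if $\St=\J$ and $\ep:=-\delta$
if $\St=\Lie$, and call a square matrix $Z$ \emph{$\ep$-symmetric} if $Z^*=\ep Z$.
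Since $(MA)^*=\delta A^*M$,
\begin{equation}\label{proto}
A\in\St\iff MA\text{ is $\ep$-symmetric.}
\end{equation}
The four values of $(*,\ep)$ correspond to symmetric, skew-symmetric, Hermitian
and skew-Hermitian $MA$. To handle them together, we write
\[
\wt A:=(A^*)^H=\begin{cases}\overline A,&*=T,\\ A,&*=H.\end{cases}
\]
The map $A\mapsto\wt A$ preserves products, pseudoinverses, the semidefinite order
and square roots. A Hermitian matrix satisfies $A^*=\wt A$, and an $\ep$-symmetric
one satisfies $A^H=\ep\wt A$.

Besides the spectral theorem and the basic properties of the pseudoinverse, we use
only the next lemma. Its first part is the matrix case of Douglas'
lemma~\cite{Dou}.

\begin{lemma}\label{tool}
{\rm(a)} If $Y^HY\le\Gamma$, then $Y\Gamma^\dagger\Gamma=Y$ and
$Y\Gamma^{\dagger/2}$ is a contraction. In particular, $Y=\Phi\Gamma^{1/2}$ for a
contraction $\Phi$.

\noindent{\rm(b)} If $\Gamma_1,\Gamma_2\ge0$ and $\Gamma_1T=T\Gamma_2$, then
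$\Gamma_1^{\dagger/2}T=T\Gamma_2^{\dagger/2}$.
\end{lemma}

\pf (a) We have $\ker\Gamma\subset\ker Y$ and
$\Gamma^{\dagger/2}Y^HY\Gamma^{\dagger/2}\le\Gamma^\dagger\Gamma\le I$.
(b) By interpolation on the two spectra, one polynomial $g$ satisfies
$g(\Gamma_j)=\Gamma_j^{\dagger/2}$ for $j=1,2$. \eproof

\section{Solution of the mapping problem}

Given $X,B\in\K^{n\times p}$, put
\begin{equation}\label{F}
P:=XX^\dagger,\qquad Q:=I-P,\qquad C:=MBX^\dagger,\qquad \F:=C+\ep C^*Q.
\end{equation}
The matrices $P,Q,P^*,Q^*$ are orthogonal projections, and $QX=0$, $CQ=0$.

\begin{theorem}[Existence]\label{exist}
The set $\St(X,B)$ is nonempty if and only if $BX^\dagger X=B$ and $X^*MB$ is
$\ep$-symmetric. In that case $M^{-1}\F\in\St(X,B)$.
\end{theorem}

\pf If $A\in\St(X,B)$, then $BX^\dagger X=AX=B$, and $X^*MB=X^*(MA)X$ is
$\ep$-symmetric. Conversely, under these conditions $\F X=CX=MB$. Moreover,
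$C+\ep C^*$ and $C^*P=(X^\dagger)^*(X^*MB)^*X^\dagger$ are $\ep$-symmetric, and
hence so is $\F=C+\ep C^*-\ep C^*P$. \eproof

The main theorem is \cite[Theorem 3.3]{AA}, with its cases merged.

\begin{theorem}[Characterization]\label{main}
Suppose that $\St(X,B)\ne\emptyset$. Then $\St(X,B)$ consists of the matrices
$M^{-1}(\F+Q^*ZQ)$ with $Z$ $\ep$-symmetric.

\smallskip\noindent{\bf(a) Frobenius norm:} The only optimal solution is
$M^{-1}\F$, and
\[
\sigma^\St(X,B)=\sqrt{2\|BX^\dagger\|_F^2-\tr(CC^HP^*)}.
\]
{\bf(b) Spectral norm:} We have $\sigma^\St(X,B)=\mu:=\|BX^\dagger\|_2$, and this is
also the least norm of an unstructured solution. Let $r$ be the rank of $X$, let
$[U_1\;\,U_2]$ be unitary with $\spn(U_1)=\spn(X)$, as in an SVD of $X$, and put
\begin{align*}
K&:=CU_1\bigl(\mu^2I-\ep U_1^H\wt CCU_1\bigr)^{\dagger/2},\\
f(Z)&:=\mu\,\wt U_2\bigl(I-U_2^*KK^H\wt U_2\bigr)^{1/2}Z
\bigl(I-U_2^H\wt KK^*U_2\bigr)^{1/2}U_2^H.
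\end{align*}
The optimal solutions are exactly the matrices
\begin{equation}\label{opt}
A_o=M^{-1}\bigl(\F-Q^*K\,U_1^H\wt C\wt U_1\,K^*Q+f(Z)\bigr),
\end{equation}
where $Z$ is an $\ep$-symmetric contraction of order $n-r$.
\end{theorem}

\pf Multiplication by $M$ preserves both norms, so by (\ref{proto}) we may replace
$(A,B)$ by $(MA,MB)$ and assume $M=I$. If $A\in\St(X,B)$, then $AP=C$ and
$P^*A=\ep C^*$. Hence
\begin{equation}\label{split}
A=AP+P^*AQ+Q^*AQ=\F+Q^*AQ.
\end{equation}
Conversely, $\F+Q^*ZQ\in\St(X,B)$ for every $\ep$-symmetric $Z$, because $QX=0$.

(a) Since $Q^*\F Q=0$, (\ref{split}) gives
$\|A\|_F^2=\|\F\|_F^2+\|A-\F\|_F^2$. Since $C=CP$, we also have
$\|\F\|_F^2=\|C\|_F^2+\|Q^*C\|_F^2=2\|C\|_F^2-\|P^*C\|_F^2$, which is the stated
value.

(b) Every solution of $AX=B$, structured or not, has $\|A\|_2\ge\|AP\|_2=\mu$. If
$\mu=0$, then $B=0$ and the only optimal solution is $0$, as (\ref{opt}) says.
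Otherwise we divide $A$ and $B$ by $\mu$, which does not change $K$, and assume
$\mu=1$. The equation $AX=B$ is equivalent to $AU_1=CU_1$. The pair $(U_1,CU_1)$
has the same $P$, $C$ and $\F$ as $(X,B)$, and it satisfies the hypotheses of
Theorem~\ref{special} below. That theorem shows that structured contractive
solutions exist, and lists them in (\ref{block}). For this pair,
\[
\wt a=U_1^H\wt C\wt U_1,\qquad a^Ha=\ep\wt aa=\ep U_1^H\wt CCU_1,\qquad
K_1=U_2^*K,\qquad \wt U_2K_1=Q^*K,
\]
so (\ref{block}) is (\ref{opt}). \eproof

\begin{remark}\rm
(a) The matrix $\F$ is the matrix $\F_*(X,MB)$ of~\cite{AA}, except that for
$\ep=-1$ the last term of $\F_*$ is printed there with the wrong sign. For
$n=p=1$, $M=X=1$ and $B=i$, the printed formula gives $3i$ instead of $i$.

(b) Formula (\ref{opt}) covers skew-Hermitian $MA$ directly. In~\cite{AA} this case
is referred to the Hermitian one, which is valid because $A\mapsto iA$ is a
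norm preserving bijection from $\St(X,B)$ onto $(i\St)(X,iB)$.

(c) The family (\ref{opt}) is convex, but it is not always infinite, as the
introduction of~\cite{AA} suggests. The real symmetric matrices mapping $e_1$ to
$e_2$ in $\R^2$ are $\left[\begin{smallmatrix}0&1\\1&d\end{smallmatrix}\right]$, and
only $d=0$ gives norm $1$.
\end{remark}

It remains to find the $\ep$-symmetric contractions that map $X$ to $B$. Define
\begin{equation}\label{data}
Y:=\mat{X&\wt B},\qquad
\Gamma:=\mat{X^HX&X^H\wt B\\B^*X&X^*\wt X},\qquad
\Omega:=\mat{0&\ep I\\I&0}.
\end{equation}
The matrix $\Omega$ is unitary and $\ep$-symmetric, and $\Gamma$ is $Y^HY$ with its
corner $B^*\wt B$ replaced by $X^*\wt X$. Thus $B^HB\le X^HX$ implies
$Y^HY\le\Gamma$. By Lemma~\ref{tool}(a) we may then define
\[
G:=\Gamma^{\dagger/2}Y^H,\qquad R:=(I-G^HG)^{1/2}.
\]

\begin{theorem}[Contractive solutions]\label{special}
Let $M=I$. Suppose that $X^*B$ is $\ep$-symmetric and that $B^HB\le X^HX$.

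\smallskip\noindent{\rm(a)} The $\ep$-symmetric contractions $A$ with $AX=B$ are
exactly the matrices
\begin{equation}\label{ball}
A=G^*\Omega G+R^*ZR=\mat{G\\R}^*\mat{\Omega&0\\0&Z}\mat{G\\R},
\end{equation}
where $Z$ is an $\ep$-symmetric contraction of order $n$.

\smallskip\noindent{\rm(b)} Suppose also that $X=U_1$, where $[U_1\;\,U_2]$ is
unitary. Put $a:=U_1^*B$, $b:=U_2^*B$, $K_1:=b(I-a^Ha)^{\dagger/2}$ and
$R_1:=(I-K_1K_1^H)^{1/2}$. Then the matrices {\rm(\ref{ball})} are exactly
\begin{equation}\label{block}
A=\F+\wt U_2\bigl(-K_1\wt aK_1^*+R_1ZR_1^*\bigr)U_2^H,
\end{equation}
where $Z$ is an $\ep$-symmetric contraction of order $n-p$.
\end{theorem}

\pf (a) Because $X^*B=\ep B^*X$, we have
\[
\Omega\Gamma=\mat{\ep B^*X&\ep X^*\wt X\\X^HX&X^H\wt B}
=\mat{X^*B&\ep X^*\wt X\\X^HX&\ep B^H\wt X}=\wt\Gamma\Omega .
\]
Hence $\Omega\Gamma^{\dagger/2}=\wt\Gamma^{\dagger/2}\Omega$. With
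$Y':=\wt Y\Omega=[B\;\;\ep\wt X]$, this and Lemma~\ref{tool}(a) give
\begin{gather}
Y\Gamma^\dagger\Gamma=Y,\qquad Y'\Gamma^\dagger\Gamma=Y',\label{range}\\
Y\Gamma^\dagger Y^H=I-R^2,\qquad Y'\Gamma^\dagger Y'^H=I-\wt R^2,\qquad
Y'\Gamma^\dagger Y^H=G^*\Omega G.\label{three}
\end{gather}

Let $A$ be given by (\ref{ball}). It is an $\ep$-symmetric contraction, since the
middle factor is one and $\left[\begin{smallmatrix}G\\R\end{smallmatrix}\right]$ is
an isometry. Now $Y^HX$ is the first block column of $\Gamma$. So the first block
columns of the equations (\ref{range}) read $(I-R^2)X=X$ and $G^*\Omega GX=B$.
Therefore $RX=0$ and $AX=B$.

Conversely, let $A$ be an $\ep$-symmetric contraction with $AX=B$. Write
$A=V_2^HV_1$ with the isometries
\[
V_1:=\mat{A\\(I-A^HA)^{1/2}},\qquad V_2:=\mat{I\\0},
\]
and put $W:=[V_1X\;\;\ep V_2\wt X]$. From $AX=B$ and $\ep A^H\wt X=\wt B$ we get
\[
V_1^HW=Y,\qquad V_2^HW=Y',\qquad W^HW=\Gamma.
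\]
Thus $\Pi:=W\Gamma^\dagger W^H$ is the orthogonal projection onto $\spn(W)$. By
(\ref{three}), the matrices $E_j:=(I-\Pi)V_j$ satisfy
\[
E_1^HE_1=R^2,\qquad E_2^HE_2=\wt R^2,\qquad E_2^HE_1=A-G^*\Omega G.
\]
By Lemma~\ref{tool}(a), $E_1=\Phi_1R$ and $E_2=\Phi_2\wt R$ with contractions
$\Phi_j$. Hence $A-G^*\Omega G=R^*Z_0R$ with the contraction
$Z_0:=\Phi_2^H\Phi_1$. The left side is $\ep$-symmetric, so $Z_0$ may be replaced by
the $\ep$-symmetric contraction $Z:=(Z_0+\ep Z_0^*)/2$.

\smallskip
(b) By (\ref{split}), we only have to compute $U_2^*AU_2$ for $A$ in (\ref{ball}).
Here $a$ is $\ep$-symmetric, and
\[
\Gamma=\mat{I&\wt a\\\ep a&I},\qquad U_2^*Y'=\mat{b&0},\qquad Y^HU_2=\mat{0\\b^*}.
\]
Put $N:=I-a^Ha=I-\ep\wt aa$. Since $b^Hb\le N$, we have $b=bN^\dagger N$, and so
$U_2^*Y'=bN^\dagger[I\;\;{-\wt a}]\,\Gamma$. Insert this in (\ref{three}), and cancel
$\Gamma\Gamma^\dagger$ by means of (\ref{range}). The result is
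\[
U_2^*G^*\Omega GU_2=-bN^\dagger\wt a\,b^*=-K_1\wt aK_1^*,\qquad
U_2^*\wt R^2\wt U_2=I-bN^\dagger b^H=R_1^2,
\]
where we applied Lemma~\ref{tool}(b) to $N\wt a=\wt a\wt N$. As $R\ge0$ and
$RU_1=0$, the second equation gives $R^*=\wt R=\wt U_2R_1U_2^*$. Hence
$U_2^*R^*ZRU_2=R_1(U_2^*ZU_2)R_1^*$, and $U_2^*ZU_2$ runs over all
$\ep$-symmetric contractions of order $n-p$. \eproof

\begin{remark}\rm
For Hermitian $A$, the substitution $[X\;\,B]\mapsto[X+B\;\;X-B]/\sqrt2$ block
diagonalizes $\Gamma$ and $\Omega$. The choices $Z=\pm I$ in (\ref{ball}) then give
\[
\pm\bigl(I-(X\mp B)\bigl(X^H(X\mp B)\bigr)^\dagger(X\mp B)^H\bigr),
\]
which are Kre\u{\i}n's two extremal extensions~\cite{Kre,ST}. So $G^*\Omega G$ is
the midpoint of Kre\u{\i}n's interval, written in a form that also works for the
other structures.
\end{remark}

\section{An application to structured backward errors}

Let $A\in\St$, let $X\in\K^{n\times p}$ have full column rank, and let
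$\Lambda\in\K^{p\times p}$. As in \cite[Section 4]{AA}, the structured backward
error of $(X,\Lambda)$ in the spectral norm is
\[
\eta^\St(A,X,\Lambda):=\inf\{\|\Delta A\|_2:\ \Delta A\in\St,\
(A+\Delta A)X=X\Lambda\}.
\]
Theorem~\ref{special}(a) expresses an optimal perturbation directly through $X$
and the residual.

\begin{corollary}
Suppose that $X^*MX\Lambda$ is $\ep$-symmetric and that $B:=X\Lambda-AX\ne0$. Put
$\mu:=\|BX^\dagger\|_2$, and form $Y$ and $\Gamma$ as in {\rm(\ref{data})} from the
pair $(X,MB/\mu)$. Then $\eta^\St(A,X,\Lambda)=\mu$, and the infimum is attained by
\[
\Delta A=\mu M^{-1}\wt Y\Omega\Gamma^\dagger Y^H,
\]
which has rank at most $2p$.
\end{corollary}

\pf The matrix $X^*MB=X^*MX\Lambda-X^*(MA)X$ is $\ep$-symmetric, and
$B=(BX^\dagger)X$ gives $B^HB\le\mu^2X^HX$. Take $Z=0$ in (\ref{ball}) and use
(\ref{three}). The lower bound $\mu$ comes from Theorem~\ref{main}(b). \eproof

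\noindent{\bf Conclusion.} For the Jordan and Lie algebras of Section~2, the
spectral norm part of the mapping problem rests on two properties of one matrix:
$Y^HY\le\Gamma$ and $\Omega\Gamma=\wt\Gamma\Omega$. The first is the obvious
necessary condition on the norm, and the second is the obvious necessary condition
on the structure. Together they produce an optimal solution, and one orthogonal
projection produces all the others.

\end{document}
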